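# The Price of Censored Logs for In-Context Inventory Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the repeated newsvendor when the prior over demand laws is meta-learned from censored logs. Mukherjee et al. (2026) bound the error of a learned completion model by $O(\eta^{-1}\log T)$ times its excess censored log-loss. They assume that the maximal order is placed with probability at least $\eta$ in every period (coverage), and that the model satisfies a self-contraction condition. We determine what coverage of the logs guarantees by itself. For finitely supported demand, $\eta$ moves from the constant to the exponent. An offline loss $\delta$ permits a total-variation error of order $\delta^{\eta/2}$ and no more, up to an arbitrarily small change in the exponent. The minimax excess regret from $N$ logged tasks is $N^{-\eta/2+o(1)}$ when $\log T\ll\log N\ll T$. For unrestricted demand and any $\eta<1$, a model with exponentially small offline loss can give in-context generative posterior sampling linear regret. In this setting, the best factor by which a policy built from such a model can match Thompson sampling with the true prior is exactly $1/\eta$. No meta-learner improves on this factor with subexponentially many tasks.

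## 1 Introduction

A retailer launching a product usually has sales records for many earlier products. Mukherjee, Pham, Pibernik and Xu (2026) use such records through *in-context generative posterior sampling* (ICGPS). A generative demand model is trained offline on censored episodes. Online, it completes the partly observed demand trajectory, and the retailer orders the critical quantile of the completion.

Their link between training and deployment is the inequality
$$\Delta^{\rm comp}\le \frac{1+c_{\rm sc}\log T}{\eta}\,\Delta^{\rm obs} \tag{1}$$
(their Theorem 3). Here $\Delta^{\rm comp}$ is the completion mismatch and $\Delta^{\rm obs}$ is the excess censored log-loss. The inequality requires *coverage*: the maximal order is placed with probability at least $\eta$ after every history. It also requires *self-contraction*: the error at step $s$ of a rollout is at most $c_{\rm sc}/s$ times the error at the first step.

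They state (1) along the deployed policy, although the proof applies to any policy with coverage. We impose coverage on the logging policy, for two reasons. Training minimizes the loss along that policy, and a deployed policy with coverage has linear regret whenever the maximal order is suboptimal. We then ask how far the guarantee extends without self-contraction.

The answer rests on one observation. A log with coverage $\eta$ contains an uncensored episode of length about $\eta T$, and may contain nothing else. A deployed policy can see up to $T$ demands of the same task, so it may have to extrapolate beyond every training episode.

### 1.1 Contributions

*The transfer exponent.* For demand on $K$ points, we prove a Hölder inequality with exponent arbitrarily close to $\eta/2$ between offline loss and completion error. Its constant does not depend on $T$. A four-point example shows that the exponent is optimal (Theorem 1). Without self-contraction, (1) therefore fails even if its coefficient is replaced by any polynomial in $T$.

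*A scaling law for meta-training.* We bound the excess regret of the best meta-learner from above and below (Theorem 2). The bounds identify the exponent $\eta/2$ in the number of tasks. They also show that constant excess regret takes $T^{\Theta(1/\eta)}$ tasks.

*Unrestricted demand.* ICGPS can have linear regret at offline loss $e^{-cT}$, even when the true demand law is fixed and the model is exactly Bayesian (Theorem 3). For arbitrary policies, the optimal coefficient of the Thompson sampling benchmark is $1/\eta$ (Theorem 4). A purely additive deployment penalty that vanishes with the offline loss is thus unattainable.

### 1.2 Related Work

*Posterior sampling via generation.* Cai et al. (2024) and Zhang et al. (2025) bound the deployment penalty through the square root of the log-loss on complete outcome sequences. This corresponds to $\eta=1$, and our Lemma 2 is the same kind of change of measure. Simchowitz et al. (2021) study sensitivity to the prior and its use in meta-learning. In general interactive environments, a planner can exploit action sequences that the logs rarely contain (see Suwandi, 2026). In our examples, demand is exogenous and conditionally i.i.d.

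*Offline learning under censoring.* Hssaine and Sinclair (2024) and Kumar and Mouchtaki (2026) study one unknown demand law and one order. The latter find that a few maximal orders greatly improve worst-case regret. With a single law, all uncensored observations can be pooled. We learn a distribution over laws, for which the number of observations per task matters.

*Extrapolating mixtures.* The closest mathematical result is due to Polyanskiy and Wu (2019). They obtain the exponent $\min\{1/(r+1),1/2\}$ for predicting the number of new species in a further sample $r$ times as large. Complex interpolation for such problems goes back to Moitra and Saks (2013) and Polyanskiy et al. (2017). Jana et al. (2020) and Teh and Polyanskiy (2023) use complex analysis for total-variation problems. We follow this approach, but need to control an entire multivariate mixture uniformly over unbounded intensities. Our lower bounds borrow oscillating perturbations from deconvolution (Fan, 1991) and threshold secret sharing from Shamir (1979).

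## 2 Background

### 2.1 Inventory control with censored demand

A task is a law $F$ on $[0,B]$, drawn from a prior $\xi$. Given $F$, the demands $D_1,D_2,\dots$ are i.i.d. with law $F$. In period $t$, a policy chooses $X_t\in[0,B]$ using the history and independent randomness. It then observes $\min\{D_t,X_t\}$ and $\mathbf 1\{D_t\le X_t\}$.

The cost is $\ell(x,d)=h(x-d)_++b(d-x)_+$ with $h,b>0$. Put $\gamma=b/(b+h)$ and $f_F(x)=\mathbb E_F\,\ell(x,D)$. The function $f_F$ is convex, with right derivative $(h+b)(F(x)-\gamma)$. Define
$$\mathrm{BReg}_T(\pi;\xi)=\mathbb E\sum_{t=1}^T\big(f_F(X_t)-\min f_F\big),\qquad V_T(\xi)=\inf_\pi \mathrm{BReg}_T(\pi;\xi).$$
Thompson sampling, written $\mathrm{TS}_\xi$, draws a task from the posterior and places its optimal order.

### 2.2 Generative posterior sampling

Let $P_m^\xi$ be the law of $D_{1:m}$. A *model* is a second prior $\xi'$. In each period, the ICGPS policy $\pi_{\xi'}$ samples $P_T^{\xi'}$ conditionally on the observations and orders the left empirical $\gamma$-quantile of the sample. The ideal policy is $\pi_\xi$.

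Write $\mathrm{TV}_m=\mathrm{TV}(P_m^\xi,P_m^{\xi'})$, which is nondecreasing in $m$. The mismatch $\Delta^{\rm comp}$ sums, over periods, the expected KL divergence between the true and learned conditional laws of $D_{1:T}$. Its first term alone gives
$$\Delta^{\rm comp}\ge \mathrm{KL}(P_T^\xi\,\|\,P_T^{\xi'})\ge 2\,\mathrm{TV}_T^2 .$$

### 2.3 Offline logs

A *log* is the $T$-period history of one task under a logging policy $\mu$. The logger has *coverage* $\eta$ if it orders $B$ with probability at least $\eta$ after every history. Our lower bounds use the logger $\mu_\eta$, which independently orders $B$ with probability $\eta$ and $0$ otherwise.

The offline loss $\Delta^{\rm obs}(\xi,\xi';\mu)$ is the KL divergence between the laws of a log under $\xi$ and under $\xi'$. By the chain rule, it equals the population excess censored log-loss.

Throughout, fix $\eta\in(0,1)$ and $0<\varepsilon<\min\{\eta,1-\eta\}$. The positive constants $c,C$ depend only on $(h,b,B,\eta,\varepsilon)$ and may change between occurrences. We assume that $T$ exceeds such a constant. In proofs, $\varepsilon_0>0$ is sufficiently small in terms of $\eta$ and $\varepsilon$.

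## 3 Methodology

We first reduce logs to short uncensored episodes. We then quantify extrapolation from those episodes, for finitely supported demand in §3.2 and for unrestricted demand in §3.3.

### 3.1 Censored logs as short episodes

Let $n=\lfloor(1-\varepsilon_0)\eta T\rfloor$. Given a log, let $Z$ list the sales in the first $n$ periods with order $B$. Set $Z=\bot$ if there are fewer than $n$ such periods.

**Lemma 1 (Extraction).** *For every prior and every logger with coverage $\eta$, $\mathrm{TV}(\mathrm{Law}(Z),P_n^\xi)\le e^{-cT}$. Consequently, $\mathrm{TV}_n\le\sqrt{\Delta^{\rm obs}}+2e^{-cT}$.*

*Proof.* Extend the episode by always ordering $B$ after period $T$. Given $F$, each demand is independent of the current order and the past. The demands in successive periods with order $B$ are therefore i.i.d. with law $F$. The first $n$ of them equal $Z$ unless $Z=\bot$, which has probability at most $e^{-cT}$ by Azuma's inequality. The second claim follows from data processing and Pinsker's inequality. ∎

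**Lemma 2 (Change of prior).** *For every policy $\pi$ and horizon $m$,*
$$\mathrm{BReg}_m(\pi;\xi)-V_m(\xi)\le \mathrm{BReg}_m(\pi;\xi')-V_m(\xi')+Cm\,\mathrm{TV}_m .$$

*Proof.* The left side equals $J(\pi;\xi)-\inf_{\pi'}J(\pi';\xi)$, where $J$ is expected total cost. For a fixed policy, $J$ is the integral against $P_m^\xi$ of a fixed function with values in $[0,mB\max\{h,b\}]$. Changing the prior therefore changes each of the two terms by at most $Cm\,\mathrm{TV}_m$. ∎

### 3.2 Theoretical analysis for finitely supported demand

A prior is *on $S$* if all its demand laws are supported on $S$. Let $S_4=\{B/8,B/4,B/2,B\}$.

**Theorem 1 (Transfer exponent).**

*(a) For any two priors on a common $K$-point set and any logger with coverage $\eta$,*
$$\mathrm{TV}_T\le C^K\big(\Delta^{\rm obs}+e^{-cT}\big)^{(\eta-\varepsilon)/2}.$$

*(b) For every $\delta\in[e^{-cT},1]$, there are priors $\xi,\xi'$ on $S_4$ with*
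$$\Delta^{\rm obs}(\xi,\xi';\mu_\eta)\le\delta,\qquad \mathrm{TV}_T\ge c\,\delta^{(\eta+\varepsilon)/2}.$$

**Proof Sketch.** For (a), we make the sample size Poisson and embed the generating function of the counts in an analytic family on a strip. On one edge, its coefficients have bounded $\ell^1$ norm. On the other, that norm is controlled by the short sample, and the three-lines theorem interpolates. For (b), the prior oscillates at frequency $\omega$. After $m$ observations the oscillation is attenuated by about $\exp(-4\omega^2/(\gamma m))$, and we compare $m=\eta T$ with $m=T$. The full proof is in Appendix B.2.

**Remark 1 (Interpretation of Theorem 1).** In (b), $\Delta^{\rm comp}\ge c\,\delta^{\eta+\varepsilon}$, so $\Delta^{\rm comp}/\Delta^{\rm obs}$ can be exponential in $T$. The example satisfies the overlap assumption of Mukherjee et al., since the likelihood ratio of the two trajectory laws lies in $[1/7,7]$. Self-contraction is therefore indispensable for (1).

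Part (a) needs the model to be a mixture of i.i.d. laws. To see this, let demand be i.i.d. uniform on $\{B/2,B\}$, and multiply each trajectory's probability by $1\pm\frac12$ according to the parity of its number of $B$'s. This sequence model has $\mathrm{TV}_T=1/4$, but $\Delta^{\rm obs}\le\eta^T$ under $\mu_\eta$.

A *meta-learner* maps $N$ independent logs to a policy $\hat\pi$. Define the minimax excess regret
$$\mathcal E_{N,T}(S)=\inf_{\hat\pi}\ \sup_{\xi,\mu}\ \big\{\mathbb E\,\mathrm{BReg}_T(\hat\pi;\xi)-V_T(\xi)\big\},$$
where $\xi$ ranges over priors on $S$ and $\mu$ over loggers with coverage $\eta$.

**Theorem 2 (Excess regret of meta-learning).** *For $1\le N\le e^{cT}$ and $|S|=K$,*
$$\mathcal E_{N,T}(S)\le C^K\,T\,\big(T^K/N\big)^{(\eta-\varepsilon)/2},$$
$$\mathcal E_{N,T}(S_4)\ge c\,\max\Big\{\sqrt T\,N^{-\frac{\eta}{1+\eta}-\varepsilon},\ T^{-5/2}N^{-\frac\eta2-\varepsilon}\Big\}.$$

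**Proof Sketch.** The upper bound fits a prior to the extracted samples by minimum distance and plans against it. For the lower bound, the oscillation couples the optimal order to a parameter that does not itself affect that order. Reversing the oscillation is undetectable offline, but it reverses the Bayes-optimal order whenever the direct evidence is nearly balanced. The full proof is in Appendix B.3.

**Corollary 1 (Scaling law).** *Fix a $K$-point set $S\supseteq S_4$ and let $T\to\infty$. If $\log T\ll\log N\ll T$, then*
$$\mathcal E_{N,T}(S)=N^{-\eta/2+o(1)}.$$
*The least $N$ with $\mathcal E_{N,T}(S)\le1$ lies between $T^{(1+\eta)/(2\eta)-o(1)}$ and $T^{K+2/\eta+o(1)}$.*

*Proof.* In the first regime, fixed powers of $T$ are $N^{o(1)}$. For the second claim, solve the upper bound and the first lower bound of Theorem 2 for $N$. In both cases $\varepsilon$ is arbitrary. ∎

**Remark 2 (Interpretation of Theorem 2).** Suppose the same number of maximal orders is spent on making $\eta N$ entire episodes uncensored. Minimum-distance fitting and Lemma 2 then give excess regret $O(T\sqrt{T^K/(\eta N)})$. Exploring by episode costs a constant factor, whereas exploring by period can cost a factor $\eta$ in the exponent.

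The benchmark in Theorem 2 is the Bayes-optimal policy. The lower bounds that follow hold against posterior sampling itself.

### 3.3 Theoretical analysis for unrestricted demand

**Theorem 3 (Linear regret at negligible offline loss).** *There are a point-mass prior $\xi$ and a model $\xi'$ such that*
$$\Delta^{\rm obs}(\xi,\xi';\mu_\eta)\le e^{-cT},\qquad \mathrm{BReg}_T(\pi_\xi;\xi)\le e^{-cT},\qquad \mathrm{BReg}_T(\pi_{\xi'};\xi)\ge cT .$$

**Proof Sketch.** The model believes that small demands encode points on the graph of a random polynomial. A typical log contains too few points to test this belief. The deployed policy sees enough points to refute it, and its posterior then collapses onto a component of weight $e^{-T}$ with the wrong quantile. The full proof is in Appendix B.4.

Online gradient methods achieve $O(\sqrt T)$ regret without offline data (Huh and Rusmevichientong, 2009), so linear regret is avoidable. The next theorem gives the part of the loss that no policy can avoid.

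**Theorem 4 (The price of censored logs is $1/\eta$).**

*(a) For each model $\xi'$ there is a policy $\bar\pi_{\xi'}$ such that, for every prior $\xi$ and every logger $\mu$ with coverage $\eta$,*
$$\mathrm{BReg}_T(\bar\pi_{\xi'};\xi)\le\Big(\frac1\eta+\varepsilon\Big)V_T(\xi)+CT\Big(\sqrt{\Delta^{\rm obs}(\xi,\xi';\mu)}+e^{-cT}\Big).$$

*(b) There are priors $\xi_1,\xi_{-1}$ and a model $\xi_0$ with $\Delta^{\rm obs}(\xi_{\pm1},\xi_0;\mu_\eta)\le e^{-cT}$ for which the following holds. Every meta-learner given $N\le e^{cT}$ logs from $\mu_\eta$ satisfies, for some $\xi\in\{\xi_1,\xi_{-1}\}$,*
$$\mathbb E\,\mathrm{BReg}_T(\hat\pi;\xi)\ge\Big(\frac1\eta-\varepsilon\Big)\mathrm{BReg}_T(\mathrm{TS}_\xi;\xi)+c\sqrt T .$$

**Proof Sketch.** The policy in (a) trusts the model for $n$ periods and then repeats its average order, as in online-to-batch conversion (Cesa-Bianchi et al., 2004). In (b), small demands are shares of a secret that identifies the optimal order. Thompson sampling decodes it after about $\eta T$ periods. The logs do not reveal how the secret should be read. The full proof is in Appendix B.5.

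**Remark 3 (Interpretation of Theorem 4).** Since $V_T(\xi)\le\mathrm{BReg}_T(\mathrm{TS}_\xi;\xi)$, the coefficient $1/\eta$ is optimal against either benchmark. Part (b) applies in particular to every policy built from $\xi_0$. Hence no bound of the form
$$\mathrm{BReg}_T(\mathrm{TS}_\xi;\xi)+\mathrm{poly}(T)\,(\Delta^{\rm obs})^{\alpha},\qquad\alpha>0,$$
follows from coverage of the logs, whichever algorithm is deployed.

## 4 Conclusion

Coverage of the logs guarantees Hölder transfer with exponent $\eta/2$ for finitely supported demand. For unrestricted demand, it guarantees a factor $1/\eta$ in regret, which ICGPS need not attain. These are worst-case statements over loggers with coverage $\eta$, and a logger whose other orders are informative may do better. Our upper bounds make no claim of computational efficiency. The exact rate in Theorem 2 remains open when $N$ is polynomial in $T$.

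## A Notations

All examples use the following family. For $p\in(\gamma/2,1)$ and a law $G$ on $(0,B/4]$, put
$$F_{p,G}=\tfrac\gamma2\,G+\big(p-\tfrac\gamma2\big)\delta_{B/2}+(1-p)\,\delta_B .$$
Demands from the three components are called *low*, *middle* and *high*. We use three facts.

**(F1)** An order of at least $B/2$ reveals the demand, because a stockout then means $D=B$. The order $0$ reveals nothing.

**(F2)** The risk $f_{F_{p,G}}$ is strictly decreasing on $[0,B/2]$. On $[B/2,B]$ it is affine with slope $(h+b)(p-\gamma)$.

**(F3)** For $0<r\le1$ and $\sigma=\pm1$, put $p_\sigma=\gamma+\sigma r/\sqrt T$. For a sample with $m$ middle and $m'$ high demands, put
$$L_\sigma=(p_\sigma-\gamma/2)^m(1-p_\sigma)^{m'},\qquad Y=\log(L_+/L_-).$$
Under $F_{p_\sigma,G}$, the variable $Y$ is a sum of i.i.d. terms of size $O(r/\sqrt T)$ and mean $O(r^2/T)$, whose law does not depend on $G$. Hence $\mathbb EY^2\le C_1^2r^2$ for samples of size at most $T$, with a constant $C_1\ge1$. For fixed $r$ and sample size $T\to\infty$, the central limit theorem gives $Y$ a nondegenerate normal limit.

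## B Theoretical Proofs

### B.1 Standard Lemmas

We use Chernoff bounds, Pinsker's inequality, $\mathrm{KL}\le\chi^2$, and the following results.

*Three-lines theorem.* Let $\Theta$ be bounded and continuous on a closed vertical strip and analytic inside. If $|\Theta|\le M_0$ on the left edge and $|\Theta|\le M_1$ on the right edge, then $|\Theta|\le M_0^{1-x}M_1^{x}$ at relative horizontal position $x\in[0,1]$.

*Gamma product formula.* For $x>0$ and real $\omega$,
$$|\Gamma(x)/\Gamma(x+i\omega)|^2=\prod_{l\ge0}\big(1+\omega^2/(x+l)^2\big).$$

*Le Cam's two-point bound.* Suppose nonnegative functions satisfy $e_1(\pi)+e_{-1}(\pi)\ge\Psi$ for all $\pi$. Let $\hat\pi$ be computed from data whose laws under $\tau=\pm1$ are within total variation $\delta$. Then $\max_\tau\mathbb E_\tau e_\tau(\hat\pi)\ge(1-\delta)\Psi/2$.

### B.2 Proof of Theorem 1

#### B.2.1 Supporting Lemmas

For a function that is $2\pi$-periodic in each variable, let $\|f\|_A$ be the $\ell^1$ norm of its Fourier coefficients. This norm is multiplicative on tensor products. The next lemma is the classical Carlson–Beurling argument. Bounds of this type are familiar from the stability theory of difference schemes (Thomée, 1965).

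**Lemma 3 (Coefficient bound).** *Let $f$ be $C^1$ and $2\pi$-periodic. Suppose that for some $v>0$, $M\ge1$ and real $m$,*
$$|f(\theta)|\le e^{-v\theta^2},\qquad |f'(\theta)-imf(\theta)|\le Mv|\theta|e^{-v\theta^2}\qquad(|\theta|\le\pi).$$
*Then $\|f\|_A\le4M$.*

*Proof.* Put $w=\max\{1,\sqrt v\}$. Parseval's identity and Gaussian integration give
$$\sum_k|\hat f_k|^2\le 1/w,\qquad \sum_k(k-m)^2|\hat f_k|^2\le M^2w.$$
Also $\sum_k(w^2+(k-m)^2)^{-1}\le w^{-2}+\pi/w\le5/w$. Cauchy–Schwarz now gives $\|f\|_A^2\le(5/w)(w+M^2w)\le10M^2$. ∎

**Lemma 4 (Interpolation for Poisson mixtures).** *Let $\nu$ be a difference of two probability measures on $[0,\infty)^K$, and put $\Pi_s\nu=\int\bigotimes_{j}\mathrm{Poi}(s\lambda_j)\,d\nu(\lambda)$. For $s,\beta\in(0,1)$,*
$$\|\Pi_1\nu\|_1\le C(s,\beta)^K\,\|\Pi_s\nu\|_1^{(1-\beta)s}.$$

*Proof.* Constants in this proof depend only on $s$ and $\beta$. For $\zeta$ in the strip $\beta\le\operatorname{Re}\zeta\le\beta+1/s$, define
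$$d(\theta)=\zeta\sin\tfrac\theta2+i\cos\tfrac\theta2,\qquad u_\zeta(\theta)=\frac{2\sin(\theta/2)}{d(\theta)},\qquad W=|1+\zeta|.$$
We have $|d|\ge\beta|\sin\frac\theta2|$ and $|\cos\frac\theta2|\le|d|+W|\sin\frac\theta2|$. Hence $\beta/(3W)\le|d|\le2W$. The function $u=u_\zeta$ is smooth and $2\pi$-periodic, and direct computation gives
$$u_1=1-e^{i\theta},\qquad \operatorname{Re}u=\tfrac12(\operatorname{Re}\zeta)|u|^2,\qquad u'=i/d^2 .$$
Since $u'(0)=-i$ and $|d'|\le W$, for $|\theta|\le\pi$ we obtain
$$\frac{|\theta|}{\pi W}\le|u|\le CW|\theta|,\qquad |u'+i|\le CW^4|\theta|. \tag{2}$$

The first step is a bound on the whole strip. For $\lambda>0$, the function $f=e^{-\lambda u}$ satisfies $|f|\le e^{-c\lambda\theta^2/W^2}$ and $f'-i\lambda f=-\lambda(u'+i)f$. Lemma 3 with $v=c\lambda/W^2$ and $m=\lambda$ gives
$$\|e^{-\lambda u}\|_A\le CW^6\qquad(\lambda\ge0), \tag{3}$$
the case $\lambda=0$ being trivial.

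The second step is a bound on the right edge. There, $g=1-u/s$ satisfies
$$|g|^2=1-\frac{\beta}{s}|u|^2,\qquad g'-\frac is\,g=-\frac{u'+i}{s}+\frac{iu}{s^2}.$$
By (2), $|g|\le e^{-c\theta^2/W^2}$ and $|g'-ig/s|\le CW^4|\theta|$. For $k\ge1$, take $v=ck/W^2$ and note that $|g|^{k-1}\le Ce^{-v\theta^2}$. Lemma 3 with $f=g^k$ and $m=k/s$ gives
$$\|g^k\|_A\le CW^6\qquad(k\ge0). \tag{4}$$

The third step is interpolation. Define
$$\Phi_\zeta(\theta_1,\dots,\theta_K)=\int\prod_{j=1}^Ke^{-\lambda_ju_\zeta(\theta_j)}\,d\nu(\lambda).$$
The Fourier coefficients of $\Phi_1$ are $\Pi_1\nu$. By (3), $\|\Phi_\zeta\|_A\le2(CW^6)^K$ on the strip. On the right edge, the Poisson generating function gives
$$\Phi_\zeta=\sum_{k\in\mathbb N^K}\Pi_s\nu(k)\prod_jg(\theta_j)^{k_j},$$
so $\|\Phi_\zeta\|_A\le(CW^6)^K\|\Pi_s\nu\|_1$ there by (4).

For finitely many weights with $|a_k|\le1$, consider $\Theta(\zeta)=(1+\zeta)^{-6K}\sum_ka_k\hat\Phi_\zeta(k)$. It is analytic for $\operatorname{Re}\zeta>0$, because the integrand defining $\Phi_\zeta$ is analytic and bounded by one. It is also bounded on the strip. The point $\zeta=1$ has relative position $(1-\beta)s$. Applying the three-lines theorem and taking the supremum over the weights proves the claim. ∎

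**The oscillating priors.** Let $c_0>0$ be a sufficiently small constant, chosen after $\varepsilon_0$. The parameters are $a,r\in[e^{-c_0T},1]$, $v\in[-\frac12,\frac12]$ and $\varphi\in\{0,\pi/2\}$. Put
$$w_\sigma=\frac1{1+e^{-\sigma v}}\in\big[\tfrac13,\tfrac23\big],\qquad \omega=\sqrt{\frac{(1-\varepsilon_0)\gamma T}{4}\log\frac1a},\qquad \eta'=\eta\,\frac{1+\varepsilon_0}{1-\varepsilon_0}.$$
For $\tau\in\{-1,0,1\}$, the prior $\xi_\tau$ draws $z$ uniformly from $(0,1)$. It then draws $\sigma\in\{\pm1\}$ with probability
$$w_\sigma+\frac{\tau\sigma}{4}\cos\Big(\omega\log\frac z{1-z}+\varphi\Big).$$
The task is $F_{p_\sigma,G_z}$, where $G_z=z\delta_{B/8}+(1-z)\delta_{B/4}$. Write $\mathbb P_\tau$ for the resulting probability, and note that $\mathbb P_0$ does not depend on $\varphi$.

For a sample with $j$ demands equal to $B/8$ and $k$ equal to $B/4$, define
$$R=\frac{\Gamma(j+1+i\omega)\,\Gamma(k+1-i\omega)}{\Gamma(j+1)\,\Gamma(k+1)},\qquad \rho=\operatorname{Re}(e^{i\varphi}R),\qquad \Lambda_\sigma=\frac{L_\sigma}{w_+L_++w_-L_-}.$$
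By the beta integral, $R$ is the mean of $(z/(1-z))^{i\omega}$ under $\mathrm{Beta}(j+1,k+1)$. Therefore $|R|\le1$ and
$$\mathbb P_\tau(\sigma,\text{sample})=\mathbb P_0(\text{sample})\,\big(w_\sigma+\tau\sigma\rho/4\big)\Lambda_\sigma . \tag{5}$$
Since $w_+\Lambda_++w_-\Lambda_-=1$, the larger $\Lambda_\sigma$ lies in $[1,3]$. Thus
$$1-e^{-|Y|}\le|\Lambda_+-\Lambda_-|\le3\min\{1,|Y|\}, \tag{6}$$
$$\frac{\mathbb P_\tau(\text{sample})}{\mathbb P_0(\text{sample})}=1+\frac{\tau\rho}4(\Lambda_+-\Lambda_-)\in\big[\tfrac14,\tfrac74\big]. \tag{7}$$

**Lemma 5 (Offline and online signal).**

*(i) $\Delta^{\rm obs}(\xi_1,\xi_{-1};\mu_\eta)\le C_2\,r^2a^{2/\eta'}$.*

*(ii) For a sample of size $t\in[(1-\varepsilon_0/2)T,\,T]$,*
$$\mathbb P_0(|R|\ge a)\ge\varepsilon_0/5,\qquad \mathbb P_0(|R|\ge a,\ |Y|\le C_3r)\ge\varepsilon_0/10 .$$

*Proof.* For $x>0$ we have $\omega^2/(x+\omega)^2\le\log(1+\omega^2/x^2)\le\omega^2/x^2$. Inserting these bounds in the gamma product formula and comparing sums with integrals gives
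$$\exp\Big(-\frac{\omega^2}j-\frac{\omega^2}k\Big)\le|R|^2\le\exp\Big(-\frac{4\omega^2}{j+k+2+2\omega}\Big). \tag{8}$$
The lower bound is for $j,k\ge1$. The upper bound also uses $1/x+1/y\ge4/(x+y)$.

(i) A log consists of the set of periods with order $B$, which is independent of the task, and the sample observed in those periods. By (6) and (7),
$$\Delta^{\rm obs}\le\chi^2\le\mathbb E_0\big[\rho^2(\Lambda_+-\Lambda_-)^2\big]\le9\,\mathbb E_0\big[|R|^2\min\{1,Y^2\}\big].$$
Here $j+k\sim\mathrm{Bin}(T,\eta\gamma/2)$. For small $c_0$ we have $2+2\omega\le\varepsilon_0\eta\gamma T/4$. Hence
$$j+k+2+2\omega\le(1+\varepsilon_0)\eta\gamma T/2$$
except with probability $e^{-c'T}$, where $c'$ does not depend on $c_0$. On this event, (8) gives $|R|^2\le a^{2/\eta'}$. By (F3),
$$\Delta^{\rm obs}\le9C_1^2r^2a^{2/\eta'}+9e^{-c'T}.$$
Taking $c_0(2+2/\eta')\le c'$ absorbs the last term.

(ii) The event $|z-\frac12|\le\varepsilon_0/8$ has probability $\varepsilon_0/4$. On it, both $j$ and $k$ have conditional mean at least $(1-3\varepsilon_0/4)\gamma T/4$. They are therefore at least $(1-\varepsilon_0)\gamma T/4$ with conditional probability at least $1-e^{-cT}$, in which case (8) gives $|R|\ge a$. The second claim follows from (F3) and Chebyshev's inequality. ∎

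From now on, fix a constant $r_0\in(0,1]$ with $C_2r_0^2\le1/2$ and $C_3r_0\le1/8$.

#### B.2.2 Proof of the Theorem

(a) Let $\nu$ be the image of $\xi-\xi'$ under the map sending $F$ to $T$ times its vector of $K$ probabilities. Then $\Pi_s\nu$ is the difference between the laws of the count vector of a sample of independent size $M_s\sim\mathrm{Poi}(sT)$. The counts determine the sample size and are sufficient, so
$$\|\Pi_s\nu\|_1=2\,\mathbb E\,\mathrm{TV}_{M_s}.$$
Since $\mathbb P(M_1\ge T)\ge1/2$, we have $\mathrm{TV}_T\le\|\Pi_1\nu\|_1$. For $s=(1-2\varepsilon_0)\eta$, we have $\mathbb P(M_s>n)\le e^{-cT}$, so $\|\Pi_s\nu\|_1\le2(\mathrm{TV}_n+e^{-cT})$. Lemma 4 with $\beta=\varepsilon_0$ yields
$$\mathrm{TV}_T\le C^K\big(\mathrm{TV}_n+e^{-cT}\big)^{\eta-\varepsilon}. \tag{9}$$
Lemma 1 completes the proof of (a).

(b) Take $r=r_0$, $v=0$ and $a=\delta^{\eta'/2}$, and use the pair $\xi_1,\xi_{-1}$. Lemma 5(i) gives $\Delta^{\rm obs}\le\delta$. By (7),
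$$\mathrm{TV}_T=\tfrac14\,\mathbb E_0\big[|\rho|\,|\Lambda_+-\Lambda_-|\big].$$
By the normal limit in (F3), $\mathbb P_0(|Y|<c)\le\varepsilon_0/10$ for a small constant $c$. Lemma 5(ii) and (6) then give $\mathbb E_0[|R|\,|\Lambda_+-\Lambda_-|]\ge ca$. The values of $|\rho|$ for the two phases sum to at least $|R|$. One phase therefore has $\mathrm{TV}_T\ge ca\ge c\,\delta^{(\eta+\varepsilon)/2}$. ∎

### B.3 Proof of Theorem 2

*Upper bound.* Reduce each log to the count vector of $Z$, or to $\bot$. There are at most $T^K$ outcomes, so their empirical law is within expected total variation $\frac12\sqrt{T^K/N}$ of their true law. Choose a prior $\hat\xi$ on $S$ whose $n$-sample count law minimizes the distance to this empirical law, up to $e^{-T}$. Lemma 1, the triangle inequality and $N\le e^{cT}$ give
$$\mathbb E\,\mathrm{TV}(P_n^\xi,P_n^{\hat\xi})\le C\sqrt{T^K/N}.$$
By (9) and Jensen's inequality, $\mathbb E\,\mathrm{TV}(P_T^\xi,P_T^{\hat\xi})\le C^K(T^K/N)^{(\eta-\varepsilon)/2}$. Deploy a policy within $e^{-T}$ of optimal for $\hat\xi$, and apply Lemma 2.

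*Lower bound.* Use the oscillating priors, and write $e_\tau(\pi)=\mathrm{BReg}_T(\pi;\xi_\tau)-V_T(\xi_\tau)$.

The first step identifies the optimal policy. Let $\bar f_{\tau,t}(x)=\mathbb E_\tau[f_F(x)\mid D_{1:t}]$. By (F2), this function is minimized at $B/2$ or $B$. By (F1), those orders reveal the demand. The optimal policy for uncensored feedback can therefore be run under censoring, and
$$e_\tau(\pi)=\sum_{t=0}^{T-1}\mathbb E_\tau\big[\bar f_{\tau,t}(X_{t+1})-\min\bar f_{\tau,t}\big].$$

The second step compares $\tau=1$ with $\tau=-1$. Multiply $\bar f_{\tau,t}$ by the likelihood ratio (7). By (5), the resulting function has slope
$$\frac{(h+b)r}{\sqrt T}\Big(\tanh\frac{v+Y}2+\frac{\tau\rho}4(\Lambda_++\Lambda_-)\Big)$$
on $[B/2,B]$, where we used $w_+\Lambda_+-w_-\Lambda_-=\tanh\frac{v+Y}{2}$.

Put $U_t=(|\rho|/4-|v+Y|/2)_+$, computed from $D_{1:t}$. Since $\Lambda_++\Lambda_-\ge1$, whenever $U_t>0$ the two slopes have opposite signs and moduli at least $(h+b)rU_t/\sqrt T$. For any order, the two weighted excess costs then sum to at least $B/2$ times this quantity. The conditional law of $X_{t+1}$ given $D_{1:t}$ does not depend on $\tau$. Hence every policy satisfies
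$$e_1(\pi)+e_{-1}(\pi)\ge\frac{cr}{\sqrt T}\sum_{t<T}\mathbb E_0U_t .$$

The third step accounts for the logs. If $r^2a^{2/\eta'}\le r_0^2/N$, Lemma 5(i) and Pinsker's inequality put the two laws of the $N$ logs within total variation $1/2$. On the event $\{|R|\ge a,\ |v+Y|\le a/8\}$, one of the two phases has $U_t\ge a/16$. The two-point bound, averaged over the phases, gives
$$\mathcal E_{N,T}(S_4)\ge\frac{c\,ra}{\sqrt T}\sum_{t<T}\mathbb P_0\big(|R|\ge a,\ |v+Y|\le a/8\ \text{ for } D_{1:t}\big). \tag{10}$$

Finally, we make two choices of parameters. Both are admissible when $N\le e^{cT}$.

First, take $v=0$, $a=N^{-\eta'/(2+2\eta')}$ and $r=r_0a$. Then $C_3r\le a/8$, so Lemma 5(ii) makes at least $cT$ terms of (10) at least $\varepsilon_0/10$. This gives the bound $c\sqrt T\,a^2=c\sqrt T\,N^{-\eta'/(1+\eta')}$.

Second, take $r=r_0$ and $a=N^{-\eta'/2}$, and keep only $t=T-1$. The variable $Y$ has at most $T^2$ possible values. By Lemma 5(ii) with $v=0$, some $y_0\in[-\frac18,\frac18]$ satisfies $\mathbb P_0(|R|\ge a,\ Y=y_0)\ge c/T^2$. Now set $v=-y_0$. This leaves $R$ and $Y$ unchanged and multiplies each $\mathbb P_0$-probability by at least $2/3$. Then (10) gives the bound $cT^{-5/2}N^{-\eta'/2}$.

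Choosing $\varepsilon_0$ so that $\eta'\le\eta+\varepsilon$ completes the proof. ∎

### B.4 Proof of Theorem 3

#### B.4.1 Supporting Lemmas

Fix a prime $q\ge e^T$, and identify $\mathbb F_q^\times\times\mathbb F_q$ with a subset of $(0,B/4]$. Let $G_\circ$ be uniform on this set. For a polynomial $\psi$ over $\mathbb F_q$, let $G_\psi$ be the law of $(U,\psi(U))$ with $U$ uniform on $\mathbb F_q^\times$. Put
$$k=\lceil(1+\varepsilon_0)\eta\gamma T/2\rceil,\qquad \alpha=(1+2\varepsilon_0)\eta<1,\qquad t_0=\lceil\alpha T\rceil .$$
By Lagrange interpolation, the values of a uniform polynomial of degree at most $k$ at any $k+1$ distinct points are independent and uniform, and they determine the polynomial.

**Lemma 6 (Counting shares).** *Under $F_{p,G_\psi}$ or $F_{p,G_\circ}$, the following hold together with probability at least $1-e^{-cT}$:*

1. *The low demands in $D_{1:T}$ have distinct first coordinates.*
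2. *A log from $\mu_\eta$ shows at most $k$ low demands.*
3. *The sample $D_{1:t_0}$ contains at least $k+2$ low demands.*

*Proof.* A collision has probability at most $T^2/(q-1)$. The two counts have laws $\mathrm{Bin}(T,\eta\gamma/2)$ and $\mathrm{Bin}(t_0,\gamma/2)$, so Chernoff bounds apply. ∎

#### B.4.2 Proof of the Theorem

Put
$$\alpha'=\frac{1+\alpha}2,\qquad g=\frac{\min\{\gamma,\,(1-\alpha')(1-\gamma)\}}4,\qquad p=\gamma-g,\qquad p'=\frac{1+\gamma}2 .$$
Let $\xi$ be the point mass at $F_{p,G_\circ}$, whose optimal order is $B$. With probability $1-e^{-T}$, the model $\xi'$ draws $F_{p,G_\psi}$ with $\psi$ uniform of degree at most $k$. Otherwise it draws $F_{p',G_\circ}$.

*Offline loss.* A log showing at most $k$ low demands, with distinct first coordinates, has the same probability under $\xi$ and under the first component of $\xi'$. Its log-likelihood ratio is thus at most $-\log(1-e^{-T})$. For every other log, comparison with the second component bounds the log-likelihood ratio by $CT$. Lemma 6 gives $\Delta^{\rm obs}\le2e^{-T}+CTe^{-cT}$.

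*Ideal policy.* Each completion drawn by $\pi_\xi$ has marginal law $P_T^\xi$. Its number of entries at most $B/2$ is $\mathrm{Bin}(T,\gamma-g)$. Each order therefore equals $B$ except with probability $e^{-cT}$, and the regret is at most $CTe^{-cT}$.

*Deployed policy.* First consider the version of $\pi_{\xi'}$ that sees all past demands. Every task in either prior gives low demands probability $\gamma/2$. The number of low entries in a completion is thus $\mathrm{Bin}(T,\gamma/2)$, and an order below $B/2$ requires at least $\gamma T$ of them. All orders are therefore at least $B/2$, except with probability $Te^{-cT}$. By (F1), the censored policy can be coupled to agree with this version outside that event.

Now fix $t_0<t\le\alpha'T$. Except with probability $e^{-cT}+1/q$, the past contains $k+2$ low demands that lie on the graph of no polynomial of degree at most $k$. The posterior is then the point mass at $F_{p',G_\circ}$.

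Outside this exceptional event, the number of completion entries at most $B/2$ can be coupled to a sum of independent $\mathrm{Bin}(t-1,p)$ and $\mathrm{Bin}(T-t+1,p')$ variables. That sum has mean at least
$$\gamma T-gT+(1-\alpha')(1-\gamma)T/2\ge\gamma T+gT .$$
Hence $X_t\le B/2$ with probability at least $1-e^{-cT}$. By (F2), each such order has regret at least $(h+b)gB/2$. Summing over $t_0<t\le\alpha'T$ gives regret at least $cT$. Decreasing $c$ absorbs the polynomial factors in the other two bounds. ∎

### B.5 Proof of Theorem 4

(a) Let $\pi'$ be within $e^{-T}$ of optimal for $\xi'$ at horizon $n$. The policy $\bar\pi_{\xi'}$ runs $\pi'$ for $n$ periods and afterwards orders $n^{-1}\sum_{t\le n}X_t$. Convexity of $f_F$ and Lemma 2 give
$$\mathrm{BReg}_T(\bar\pi_{\xi'};\xi)\le\frac Tn\,\mathrm{BReg}_n(\pi';\xi)\le\frac Tn\big(V_n(\xi)+e^{-T}+Cn\,\mathrm{TV}_n\big).$$
Per-period regret is nonnegative, so $V_n\le V_T$. Also $T/n\le1/\eta+\varepsilon$. Lemma 1 finishes the proof of (a).

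(b) Use the notation of B.4.1 and (F3), with $r=\varepsilon_0/C_1$. For $\tau=\pm1$, the prior $\xi_\tau$ now draws $\sigma$ uniformly from $\{\pm1\}$. It then draws $\psi$ uniformly among polynomials of degree at most $k$ with $\psi(0)=\tau\sigma$. The task is $F_{p_\sigma,G_\psi}$. Let $\xi_0=(\xi_1+\xi_{-1})/2$.

The optimal order is $B/2$ if $\sigma=1$ and $B$ if $\sigma=-1$. Choosing the wrong one costs $\kappa=(h+b)Br/(2\sqrt T)$.

*The logs.* Given $\sigma$, the values of $\psi$ at any $k$ distinct nonzero points are independent and uniform, whatever $\tau$ is. A log showing at most $k$ low demands therefore has the same probability under all three priors. Every other log has likelihood ratio at most $2$ relative to $\xi_0$. By Lemma 6, both $\Delta^{\rm obs}(\xi_{\pm1},\xi_0;\mu_\eta)$ and the total variation between the two log laws are at most $e^{-cT}$. For $N\le e^{cT/2}$, the laws of the $N$ logs are within total variation $\varepsilon_0$.

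*Thompson sampling.* This policy orders $B/2$ or $B$, so it sees every demand. If the posterior probability of $\sigma=1$ is $s$, it errs with probability $2s(1-s)\le1/2$. After period $t_0$ it knows $\psi$, and hence $\sigma$, except with probability $e^{-cT}$. Therefore
$$\mathrm{BReg}_T(\mathrm{TS}_{\xi_\tau};\xi_\tau)\le\kappa\big(t_0/2+Te^{-cT}\big)\le(1+3\varepsilon_0)\,\eta\,\kappa T/2 . \tag{11}$$

*An arbitrary policy.* Under $\xi_0$, the polynomial $\psi$ is independent of $\sigma$. The likelihood ratio of $D_{1:t}$ between $\sigma=1$ and $\sigma=-1$ is thus $e^Y$. These two laws are within total variation $\mathbb E[\,|Y|\mid\sigma=1]\le C_1r=\varepsilon_0$.

For an order $x$, put $\bar x=\max\{x,B/2\}$. By (F2), its regret is at least $\kappa(2\bar x/B-1)$ when $\sigma=1$ and at least $\kappa(2-2\bar x/B)$ when $\sigma=-1$. These nonnegative quantities sum to $\kappa$. Each period therefore has expected regret at least $(1-\varepsilon_0)\kappa/2$ under $\xi_0$, and every policy satisfies
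$$\mathrm{BReg}_T(\pi;\xi_1)+\mathrm{BReg}_T(\pi;\xi_{-1})=2\,\mathrm{BReg}_T(\pi;\xi_0)\ge(1-\varepsilon_0)\kappa T .$$

By the two-point bound, every meta-learner has expected regret at least $(1-\varepsilon_0)^2\kappa T/2$ under one of the two priors. Subtracting $1/\eta-\varepsilon$ times (11) leaves at least
$$\big[(1-\varepsilon_0)^2-(1-\varepsilon\eta)(1+3\varepsilon_0)\big]\frac{\kappa T}2\ge\frac{\varepsilon\eta\,\kappa T}4\ge c\sqrt T$$
when $\varepsilon_0\le\varepsilon\eta/10$. ∎
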